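# The Price of Passivity in Decentralized Optimization via Electric Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd, Parshakova, Ryu, and Suh derive convergent decentralized algorithms from electric circuits and find that added components can speed them up. We determine how far this can go for time-invariant circuits in which every agent and every link is passive and each agent takes one proximal step per round. The local objectives are smooth and convex, with condition numbers at least $2$ and a strongly convex sum. Speed is measured by the worst-case asymptotic number of rounds per digit of accuracy. On every connected graph, we characterize the best circuit up to universal constants. In the ill-conditioned limit, its exact leading constant is given by a semidefinite program, and over-relaxed ADMM with suitable edge weights attains it. On $N$ agents, the best circuit is within a factor $O(\sqrt{\log N/\log\log N})$ of the best linear-span algorithm, up to one additive round. We construct graphs on which every such circuit loses this factor.

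## 1 Introduction

A passive circuit cannot create energy, however its components are wired. Boyd, Parshakova, Ryu, and Suh [5] turn this fact into a design method. One connects an RLC circuit to the subdifferentials of the objectives and discretizes it so that the energy still decreases. They recover decentralized ADMM (DADMM) in this way, and by adding a capacitor they obtain a method, DADMM+C, that is faster in their experiment.

Dissipation guarantees convergence, but it does not say which circuit is fastest or what is lost by using circuits at all. In this work, we answer both questions for circuits whose agents and links are individually passive. The answers depend on how widely the communication graph can be spread out in Euclidean space and on the line.

**Optimization problem formulation.** Let $G$ be a connected graph on agents $1,\dots,N$, with $N\ge2$. We consider

$$
\underset{x\in\ell^2}{\text{minimize}}\quad f_1(x)+\cdots+f_N(x), \tag{1}
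$$

where agent $j$ holds a $\mu_j$-strongly convex, $M_j$-smooth function $f_j$. Write

$$
a_j=M_j-\mu_j,\qquad a=\sum_j a_j,\qquad \mu=\sum_j\mu_j .
$$

Throughout, we assume $0<a_j<\infty$, $0\le\mu_j\le a_j$, and $\mu>0$. Thus $M_j\ge2\mu_j$, and only some agents need to be strongly convex. An *instance* is a graph together with such constants. It is *homogeneous with condition number $\kappa$* if all agents have the same constants and $M_j/\mu_j=\kappa$.

**Example.** Take a homogeneous instance on the $n$-dimensional grid with $q$ vertices per side. As $\kappa\to\infty$, the best circuit needs $(1+o(1))\sqrt{\kappa n(q^2-1)/12}$ rounds per factor $e$ of accuracy, and no linear-span algorithm does better. On certain $n$-dimensional tori with longer edges, every passive circuit is slower than necessary by a factor of order $\sqrt n$.

### 1.1 Preliminaries and notation

**Algorithms.** We use the linear-span model of [2, 17], with unlimited local computation. Each agent's memory starts as $\{0\}$. In a round, an agent may receive anything its neighbors hold. Between rounds, it may repeatedly form linear combinations and, for $z$ in its memory and $t>-\mu_j$, compute

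$$
\nabla f_j(z)\qquad\text{or}\qquad \operatorname*{argmin}_x\Big(f_j(x)+\tfrac t2\|x\|^2-\langle z,x\rangle\Big).
$$

After $k$ rounds, it outputs a vector $x_j^k$ from its memory.

The *time constant* of an algorithm is the infimum of the $T>0$ such that $\max_j\|x_j^k-x^\star\|=O(e^{-k/T})$ for every choice of $f_1,\dots,f_N$. The implied constant may depend on the functions. Let $T_{\rm opt}$ be the infimum of the time constants of all algorithms, which may be tuned to the instance.

**Spread of a graph.** A map $\phi$ from the agents to a Hilbert space is *$\lambda$-Lipschitz* if $\|\phi_j-\phi_l\|\le\lambda$ on every edge. It is *centered* if $\sum_ja_j\phi_j=0$. Put $\operatorname{Var}\phi=\min_c\sum_ja_j\|\phi_j-c\|^2$ and

$$
\sigma^2=\max_{\phi\ \text{1-Lipschitz into }\mathbf R^N}\operatorname{Var}\phi,
\qquad
\sigma_1^2=\max_{\psi\ \text{1-Lipschitz into }\mathbf R}\operatorname{Var}\psi .
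$$

The first maximum is a semidefinite program (SDP), known as maximum variance unfolding [20]. The second is a weighted spread constant [1].

Let $J,J'$ be independent random agents with $\mathbf P(J=j)=\mathbf P(J'=j)=a_j/a$. Define $\tau>0$ by

$$
\max_{\psi\ \text{1-Lipschitz into }\mathbf R}\ \mathbf E\cosh\frac{2(\psi_J-\psi_{J'})}{\tau}=\Big(1+\frac{2\mu}{a}\Big)^2. \tag{2}
$$

The left side decreases continuously from $\infty$ to $1$, so $\tau$ is unique. Using $\cosh s\ge1+s^2/2$, and $\cosh s\le 1+s^2$ for $|s|\le1$, we get

$$
\frac{\sigma_1}{\sqrt{\mu(1+\mu/a)}}\ \le\ \tau\ \le\ \max\Big\{2\operatorname{diam}G,\ \sigma_1\sqrt{2/\mu}\Big\}. \tag{3}
$$

Earlier work is discussed in §A.

### 1.2 Contributions

Our first contribution is to find the best time constant $T_{\rm circ}$ of the passive circuits defined in §2. On every instance, $1+T_{\rm circ}$ has order $1+\tau+\sigma/\sqrt\mu$. As $\mu\to0$ with $G$ and the $a_j$ fixed, $T_{\rm circ}\sim\sigma/\sqrt\mu$. The lower bounds allow any number of components, and they bound the actual rate of convergence.

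Our second contribution is to show that the worst-case ratio $(1+T_{\rm circ})/(1+T_{\rm opt})$ on $N$ agents is $O(\sqrt{\log N/\log\log N})$, and that this order is attained for infinitely many $N$.

## 2 Passive circuits on a network

### 2.1 Agents and links

We describe discretized circuits by wave variables [6]. All matrices below are real and finite, do not depend on $k$ or on the functions, and act identically on each coordinate of $\ell^2$.

**Agents.** Agent $j$ holds a tuple of incoming waves $z_{jl}$ for each neighbor $l$. Together these form $z_j$. The agent computes

$$
x_j=\mathbf{prox}_{R_jf_j}(c_j^\intercal z_j),\qquad
y_j=\frac{c_j^\intercal z_j-x_j}{R_j},\qquad
o_j=A_jz_j+b_jy_j,
$$

where $R_j>0$. Here $x_j$ is the potential, $y_j=\nabla f_j(x_j)$ is the current, and $o_j=(o_{jl})_l$ lists the outgoing waves. The agent is *passive* if

$$
\|o_j\|^2\le\|z_j\|^2-2x_jy_j \tag{4}
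$$

for all real $z_j,y_j$, where $x_j=c_j^\intercal z_j-R_jy_j$.

**Links.** In each round, the edge $\{j,l\}$ produces the new waves

$$
(z_{jl}^+,z_{lj}^+)=S_{jl}(o_{jl},o_{lj}).
$$

The link is *passive* if $\|S_{jl}\|\le1$. A link can return a wave to its sender, so the model includes local memory.

**Admissibility.** An *equilibrium* for $(x^\star,y^\star)\in\mathbf R\times\mathbf R^N$ is a state $z^\star$ that, with currents $y^\star$, gives $x_j=x^\star$ for all $j$ and $z^+=z^\star$. The network is *admissible* if an equilibrium exists whenever $\mathbf 1^\intercal y^\star=0$.

A *passive circuit* is an admissible network of passive agents and links, started at $z^0=0$. Let $T_{\rm circ}$ be the infimum of the time constants of passive circuits. Clearly $T_{\rm opt}\le T_{\rm circ}$.

With $\mathcal E_k=\frac12\|z^k-z^\star\|^2$, every passive circuit satisfies the sufficient dissipativity inequality of [5, §4]:

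$$
\mathcal E_{k+1}-\mathcal E_k+\sum_j\langle x_j^k-x^\star,y_j^k-y_j^\star\rangle\le0 .
$$

### 2.2 Circuits for DADMM and DADMM+C

**Weighted DADMM.** Take edge weights $w_{jl}=w_{lj}\ge0$ whose support connects all agents. Discard edges of weight zero, and put $d_j=\sum_lw_{jl}$. For $0<\theta\le1$, iterate

$$
x_j=\mathbf{prox}_{f_j/d_j}\Big(\frac1{d_j}\sum_lw_{jl}z_{jl}\Big),\qquad
(Pz)_{jl}=2x_l-z_{lj},\qquad
z^+=(1-\theta)z+\theta Pz. \tag{5}
$$

For $\theta=\frac12$, this is the DADMM of [5, §3.2] with resistance $1/w_{jl}$ on edge $\{j,l\}$, written in the variables $z_{jl}=e_{jl}+i_{jl}/w_{jl}$. Larger $\theta$ gives over-relaxation.

**Damped version.** We also use a variant with a slowly charging storage element $s_{jl}$ at each end of each link. For $0<\beta<1$, it is

$$
z^+=(1-\beta)Pz+\beta s,\qquad s^+=\big(1-\tfrac\beta6\big)s+\tfrac\beta6Pz. \tag{6}
$$

**Lemma 2.1.** *After a linear change of variables, (5) and (6) are passive circuits. So is DADMM+C, started at zero, with any parameters allowed by [5, Lemma I.1].*

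The proof is in §B.

**Scope.** The numerical search in [5] can also return methods that use two stages per iteration, that are dissipative only as a whole network, or whose certificate uses $\mu_j$ and $M_j$. These need not be passive circuits in our sense. Of our lower bounds, only Lemma 3.1 is claimed for them.

## 3 The rate of the best circuit

We start with a bound for all linear-span algorithms, proved in §C.

**Lemma 3.1.** *On every instance, $T_{\rm opt}\ge\tau$.*

Passive circuits face one further obstruction, in which Euclidean space replaces the line.

**Theorem 3.2.** *On every instance,*

$$
\max\Big\{\tau,\ \frac{\sigma}{17\sqrt\mu}\Big\}\ \le\ T_{\rm circ}\ \le\ 1728\Big(2+56\tau+\frac{12\sigma}{\sqrt\mu}\Big).
$$

*The upper bound is achieved by (6) with suitable $w$ and $\beta$.*

By (3), $T_{\rm circ}$ has order $\sigma/\sqrt\mu$ as soon as this quantity exceeds the diameter. In the ill-conditioned limit, we obtain the exact constant.

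**Theorem 3.3.** *Fix $G$ and $a_1,\dots,a_N$. As $\mu\to0$, uniformly in how $\mu$ is divided among the agents,*

$$
T_{\rm circ}=(1+o(1))\,\frac{\sigma}{\sqrt\mu}.
$$

*This is achieved by (5) with $\theta=1-(\mu/a)^{1/4}$ and weights from the dual of the SDP for $\sigma^2$. With the same weights, DADMM has time constant at most $(2+o(1))\sigma/\sqrt\mu$.*

In this limit, additional passive components improve the worst-case rate of well-weighted DADMM by a factor of at most $2$. They do not improve the leading constant of its over-relaxed version.

The lower bounds rest on two inequalities. We assign to each circuit an effective capacitance $C_*$ and an effective inductance $L_*$. Because waves travel one edge per round,

$$
L_*C_*\ge\sigma^2 .
$$

Because the circuit converges with time constant $T$ on all two-dimensional quadratics,

$$
C_*/\mu+L_*\le(2+o(1))\,T .
$$

The AM–GM inequality then gives $T\ge(1-o(1))\sigma/\sqrt\mu$. We prove the lower bounds in §D and the upper bounds in §E.

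## 4 Circuits versus general algorithms

**Theorem 4.1.** *There are universal constants $c_1,c_2>0$ with the following properties.*

*(i) On every instance with $N\ge3$,*

$$
1+T_{\rm circ}\le c_1\sqrt{\frac{\log N}{\log\log N}}\;(1+T_{\rm opt}).
$$

*(ii) For each $n\ge2$, there is a graph with $N=(4n)^n$ vertices on which every homogeneous instance with $\kappa\ge2$ satisfies*

$$
1+T_{\rm opt}\le c_1\sqrt\kappa,\qquad
T_{\rm circ}\ge c_2\sqrt{\kappa\,\frac{\log N}{\log\log N}} .
$$

The proof is in §F. The fast method in (ii) is an existing one: the dual accelerated method of [17], run with a gossip matrix whose edge weights may be negative. It uses one oracle call per agent per round.

On some common graphs, passivity costs nothing to leading order.

**Corollary 4.2.** *Let $G$ be a path with arbitrary $a_j$, or a Cartesian product of paths with equal $a_j$. As $\mu\to0$ with $G$ and the $a_j$ fixed, both $T_{\rm circ}$ and $T_{\rm opt}$ equal $(1+o(1))\sigma/\sqrt\mu$.*

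*Proof.* On a path, a 1-Lipschitz map satisfies $\|\phi_j-\phi_l\|\le|j-l|$, so $\psi_j=j$ maximizes the variance. On a product, the Efron–Stein inequality shows that the sum of the coordinates is a maximizer. In both cases $\sigma=\sigma_1$. Apply (3), Lemma 3.1, and Theorem 3.3. ∎

For the grid in the introduction, $\sigma^2=an(q^2-1)/12$ and $a/\mu=\kappa-1$.

## 5 Conclusion

For ill-conditioned smooth problems, the search for the fastest passive circuit reduces to one SDP, and over-relaxed ADMM with the resulting weights is asymptotically best. Passive circuits are nearly optimal on every graph, and their worst-case loss has order $\sqrt{\log N/\log\log N}$. We leave open whether this loss persists when dissipation is required only of the network as a whole.

## References

[1] N. Alon, R. Boppana, and J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.*, 1998.

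[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[3] T. A. Baran and T. A. Lahlou. Conservative signal processing architectures for asynchronous, distributed optimization. *IEEE GlobalSIP*, 2014.

[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

[5] S. P. Boyd, T. Parshakova, E. K. Ryu, and J. J. Suh. Optimization algorithm design via electric circuits. *NeurIPS*, 2024.

[6] A. Fettweis. Wave digital filters: Theory and practice. *Proc. IEEE*, 1986.

[7] J. Globevnik. Schwarz's lemma for the spectral radius. *Rev. Roumaine Math. Pures Appl.*, 1974.

[8] F. Göring, C. Helmberg, and M. Wappler. Embedded in the shadow of the separator. *SIAM J. Optim.*, 2008.

[9] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.

[10] D. Kovalev, A. Salim, and P. Richtárik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*, 2020.

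[11] L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. arXiv:1904.09046.

[12] Q. Ling, Y. Liu, W. Shi, and Z. Tian. Weighted ADMM for fast decentralized network optimization. *IEEE Trans. Signal Process.*, 2016.

[13] A. Makhdoumi and A. Ozdaglar. Convergence rate of distributed ADMM over networks. *IEEE Trans. Automat. Control*, 2017.

[14] A. Naor. Comparison of metric spectral gaps. arXiv:1308.2851.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] P. Penfield, R. Spence, and S. Duinker. *Tellegen's Theorem and Electrical Networks*. MIT Press, 1970.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[18] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin. On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Trans. Signal Process.*, 2014.

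[19] J. Spalding-Jamieson. Optimal average distortion for non-expansive embeddings of Euclidean metrics into the line. arXiv:2610.41945.

[20] J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Rev.*, 2006.

[21] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.

[22] L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. *Systems Control Lett.*, 2004.

## A Prior works

**Circuits and optimization.** The design method we study is that of [5], which proves convergence but gives no rates or lower bounds. Wave variables come from digital filter theory [6] and were applied to optimization in [3]. The conservation laws in §D are versions of Tellegen's theorem [16].

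**Decentralized optimization.** Scaman et al. [17] prove the upper bound $O(\sqrt{\kappa/\gamma})$ for a gossip matrix with normalized eigengap $\gamma$; see also [10]. They match it with one hard network for each $\gamma$. Their construction, like that of [2], splits Nesterov's quadratic between two groups of agents. Lemma 3.1 adapts this idea so that all agents take part.

Linear rates and weight selection for DADMM are studied in [18, 13, 12]. Those results concern particular methods, whereas Theorems 3.2 and 3.3 optimize over all passive circuits. The anchoring in (6) is in the spirit of Halpern's iteration [9, 4].

**Bounds from control theory.** Lessard and Seiler [11] bound the rates that a given quadratic constraint can certify. Gain-margin arguments bound the actual rates of single-agent methods on quadratics [21]. Lemma D.3 is a multiport argument of the latter kind, based on the Schwarz lemma for the spectral radius [7].

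**Graph embeddings.** The duality between $\sigma^2$ and optimal edge weights is due to [20, 8]. For equal weights, Naor [14] showed that $\sigma^2/\sigma_1^2$ is $O(\log N)$ and can be $\Omega(\log N/\log\log N)$. Spalding-Jamieson [19] recently proved the embedding bound that closes this gap. We need arbitrary weights, so we include a proof in Lemma F.1, without claiming the inequality as new.

Our torus example has the same high-dimensional geometry as Naor's net of the sphere. The usefulness of negative averaging weights was observed in [22].

## B Proof of Lemma 2.1

**The iterations (5) and (6).** Use the norm $\|z\|^2=\sum_{(j,l)}w_{jl}\|z_{jl}\|^2$, summed over ordered pairs. Since $y_j=\sum_lw_{jl}(z_{jl}-x_j)$,

$$
\sum_lw_{jl}\|2x_j-z_{jl}\|^2=\sum_lw_{jl}\|z_{jl}\|^2-4\langle x_j,y_j\rangle. \tag{7}
$$

For (5), let $o_{jl}=(\sqrt\theta(2x_j-z_{jl}),\sqrt{1-\theta}\,z_{jl})$. The link map $z_{jl}^+=\sqrt\theta\,o_{lj}^{(1)}+\sqrt{1-\theta}\,o_{jl}^{(2)}$ has orthonormal rows. Scaling the waves by $\sqrt{w_{jl}/(2\theta)}$ turns (7) into (4).

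For (6), the agent sends $2x_j-z_{jl}$ and $s_{jl}$. By convexity, $\|z^+\|^2+6\|s^+\|^2\le\|Pz\|^2+6\|s\|^2$, and this holds edge by edge. Scale $z_{jl}$ by $\sqrt{w_{jl}/2}$ and $s_{jl}$ by $\sqrt{3w_{jl}}$.

In both cases an equilibrium is given by

$$
z_{jl}^\star=s_{jl}^\star=x^\star+\pi_j^\star-\pi_l^\star,
\qquad\text{where}\quad \sum_lw_{jl}(\pi_j^\star-\pi_l^\star)=y_j^\star. \tag{8}
$$

**DADMM+C.** An edge has state $s=(i_{jl},i_{lj},e)$ and delivers the current $y_{jl}=i_{jl}+(e-x_j)/R$ to agent $j$. Its update is

$$
e^+=e-\tfrac hC(y_{jl}+y_{lj}),\qquad i_{jl}^+=i_{jl}+\tfrac hL(e^+-x_j).
$$

With zero initial currents, an edge without a capacitor is the case $C=2h/R$. The hypothesis of [5, Lemma I.1] therefore gives $2h/(CR)\le2-hR/L$ on every edge.

Put $V(s)=(Li_{jl}^2+Li_{lj}^2+Ce^2)/h$, $p_j=e^+-x_j$, and $\Delta=e^+-e$. Expanding,

$$
V(s^+)-V(s)+2x_jy_{jl}+2x_ly_{lj}
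=-\frac2R\sum_{m\in\{j,l\}}\Big[\Big(1-\frac{hR}{2L}\Big)p_m^2-p_m\Delta+\frac{CR}{4h}\Delta^2\Big]\le0 .
$$

Define $z_{jl}=(e+Ri_{jl})/\sqrt{2R}$ and $o_{jl}=(x_j-Ry_{jl})/\sqrt{2R}$. Then $z_{jl}^2-o_{jl}^2=2x_jy_{jl}$, and summing over $l$ gives (4). With $V_0(s)=V(s)-z_{jl}^2-z_{lj}^2$, the last display reads

$$
V(s^+)\le V_0(s)+o_{jl}^2+o_{lj}^2 .
$$

Choosing $x_j,x_l$ so that both outgoing waves vanish shows $V_0\succeq0$. Encode $s$ as $(z_{jl},z_{lj},V_0^{1/2}s)$, which has squared norm $V(s)$. Let one endpoint pass the last block through unchanged. The inequality makes the link map a well-defined contraction on the subspace of its possible inputs, and we extend it by zero on the orthogonal complement.

For an equilibrium, take $e=x^\star$ and antisymmetric currents with $\sum_li_{jl}=y_j^\star$. ∎

## C Proof of Lemma 3.1

The objective in (2) is convex in $\psi$, and the polytope of 1-Lipschitz functions with $\psi_1=0$ has integer vertices. Choose an integer maximizer with $\psi_1=0$. For $x=(p_t,q_t)_{t\in\mathbf Z}$, let

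$$
f_j(x)=\frac{\mu_j}2\|x\|^2+\frac{a_j}4\sum_{t\in\mathbf Z}(p_{t-\psi_j}-q_{t+\psi_j})^2-\mathbf 1_{\{j=1\}}\,p_0 .
$$

Its Hessian is $\mu_jI$ plus $a_j$ times an orthogonal projection, so $f_j$ has the required constants.

Let $\mathcal U_j^k$ be the closed span of the coordinates $p_{t-\psi_j}$ and $q_{t+\psi_j}$ with $t\le k$. For $k\ge0$, the local operations of agent $j$ preserve $\mathcal U_j^k$. For neighbors, $\mathcal U_l^k\subseteq\mathcal U_j^{k+1}$. By induction $x_j^k\in\mathcal U_j^k$, and so

$$
\|x_1^k-x^\star\|\ge|p_{k+1}^\star| .
$$

Put $\vartheta=a/(a+2\mu)$. The optimality conditions are

$$
q_t=\vartheta\,\mathbf E\,p_{t-2\psi_{J'}},\qquad
p_t=\frac{\mathbf 1_{\{t=0\}}}{\mu+a/2}+\vartheta\,\mathbf E\,q_{t+2\psi_J}.
$$

Let $S_m$ be the random walk from $0$ with the symmetric step $2(\psi_J-\psi_{J'})$. The conditions are solved by the summable sequence

$$
p_t^\star=\frac1{\mu+a/2}\sum_{m\ge0}\vartheta^{2m}\,\mathbf P(S_m=t).
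$$

By (2), $\vartheta^2\,\mathbf Ee^{S_1/\tau}=1$. Hence $\sum_tp_t^\star e^{t/\tau}=\infty$. An error bound $O(e^{-k/T})$ with $T<\tau$ would make this sum finite. ∎

## D Lower bounds in Theorems 3.2 and 3.3

The bound $T_{\rm circ}\ge\tau$ follows from Lemma 3.1. For the other bounds, fix a passive circuit and a number $T$ larger than its time constant.

### D.1 Capacitance and inductance

**Conservation laws.** The quadratic forms $\|z_j\|^2-\|o_j\|^2-2x_jy_j$ of the agents and $\|o\|^2-\|S_{jl}o\|^2$ of the links are positive semidefinite. At an equilibrium with $\mathbf 1^\intercal y^\star=0$ they sum to zero, so the equilibrium lies in the kernel of each. For every state and every choice of currents, it follows that

$$
\langle z_j^\star,z_j\rangle-\langle o_j^\star,o_j\rangle=x^\star y_j+y_j^\star x_j, \tag{9}
$$

and that each link preserves inner products with the equilibrium waves. Summing,

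$$
\langle z^\star,z-z^+\rangle=x^\star\mathbf 1^\intercal y+(y^\star)^\intercal x. \tag{10}
$$

**Response to linear terms.** Run the circuit on the scalar functions $f_j(x)=\frac{\mu_j}2x^2-g_jx$. The solution and the optimal currents are

$$
\bar x=\mathbf 1^\intercal g/\mu,\qquad \bar y_j=\mu_j\bar x-g_j .
$$

The iteration has the form $z^+=\mathsf Fz+\mathsf Bg$. Passivity gives $\|\mathsf F\|\le1$, and admissibility gives a fixed point. By the mean ergodic theorem, the Cesàro means of $z^k$ converge to a fixed point $\bar z$, which depends linearly on $g$. Since $(x^k,y^k)\to(\bar x\mathbf 1,\bar y)$, the state $\bar z$ is an equilibrium for $(\bar x,\bar y)$.

The map $g\mapsto(\bar x,\bar y)$ is a linear bijection onto $\mathbf R\times\mathbf 1^\perp$. We can therefore write

$$
\bar z=\bar x\,u+v(\bar y),
$$

where $u$ is an equilibrium for $(1,0)$, $v$ is linear, and $v(y)$ is an equilibrium for $(0,y)$. Define

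$$
C_*=\|u\|^2,\qquad
L_*=\max\Big\{\|v(y)\|^2\ \Big|\ \mathbf 1^\intercal y=0,\ \sum_jy_j^2/a_j=1\Big\}.
$$

**Lemma D.1.** *$L_*C_*\ge\sigma^2$.*

*Proof.* Let $u^o$ and $v^o(y)$ be the outgoing waves at the equilibria $u$ and $v(y)$. They have the same norms as $u$ and $v(y)$. Put

$$
i_{jl}(y)=\langle u_{jl},v_{jl}(y)\rangle-\langle u^o_{jl},v^o_{jl}(y)\rangle .
$$

By (9), $\sum_li_{jl}(y)=y_j$. Conservation on the links gives $i_{jl}=-i_{lj}$.

Let $\phi$ be a centered maximizer for $\sigma^2$, with coordinates $\phi^r$, and put $y_j^r=a_j\phi_j^r$. Then

$$
\sigma^2=\sum_{r,j}\phi_j^ry_j^r
=\frac12\sum_{(j,l)}\sum_r(\phi_j^r-\phi_l^r)\,i_{jl}(y^r)
\le\frac12\sum_{(j,l)}\Big(\sum_ri_{jl}(y^r)^2\Big)^{1/2}.
$$

Apply Cauchy–Schwarz separately to the incoming and outgoing terms. The right side is at most $\|u\|\big(\sum_r\|v(y^r)\|^2\big)^{1/2}\le\sqrt{C_*L_*}\,\sigma$. ∎

### D.2 The transfer matrix

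Let $Z(\zeta)$ be the transfer matrix from $g$ to $x$, where $\zeta$ is the delay variable. In terms of the iterates above,

$$
Z(\zeta)g=(1-\zeta)\sum_{k\ge0}x^k\zeta^k=\bar x\mathbf 1+(1-\zeta)\sum_{k\ge0}(x^k-\bar x\mathbf 1)\zeta^k. \tag{11}
$$

Thus $Z$ is analytic on the disk $\mathbb D=\{|\zeta|<e^{1/T}\}$. Put

$$
D_a=\operatorname{diag}(a_j),\qquad K=D_a^{1/2}ZD_a^{1/2},\qquad e=D_a^{1/2}\mathbf 1/\sqrt a,\qquad \Lambda=a/\mu\ge1 .
$$

Then $K(1)=\Lambda ee^\intercal$. Write $\dot K$ and $\dot Z$ for the derivatives at $\zeta=1$.

**Lemma D.2.**

*(i) If $g,g'$ correspond to $(\bar x,\bar y)$ and $(\bar x',\bar y')$, then*

$$
g'^\intercal\dot Zg=\big\langle\bar x'u-v(\bar y'),\ \bar xu+v(\bar y)\big\rangle .
$$

*(ii) For $\zeta\in\mathbb D$ and $0\le t\le1$, the matrix $I+tK(\zeta)$ is invertible.*

*(iii) Put $U=I+K$. For $\zeta\in\mathbb D$, $t\ge0$, and real diagonal $\Phi$, the matrix $U(\zeta)+t\,\Phi U(\zeta)\Phi$ is invertible.*

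*Proof.* (i) Apply (10) with $z^\star=\bar x'u-v(\bar y')$ along the run with input $g$. We have $y_j^k-\bar y_j=\mu_j(x_j^k-\bar x)$ and $\mathbf 1^\intercal\bar y=\mathbf 1^\intercal\bar y'=0$, so

$$
\langle z^\star,z^k-z^{k+1}\rangle=g'^\intercal(x^k-\bar x\mathbf 1).
$$

Summing and using $z^0=0$ and (11), we find $\langle z^\star,z^k\rangle\to g'^\intercal\dot Zg$. The Cesàro limit of the same sequence is $\langle z^\star,\bar z\rangle$.

(ii), (iii) Take $m_j\in\mathbf R^2$ with $\|m_j\|\le1$. Consider the two-dimensional quadratics with Hessians $\mu_jI+a_jm_jm_j^\intercal$. As in (11), their transfer matrix $\tilde Z$ is analytic on $\mathbb D$.

Let $\Delta$ be block diagonal with blocks $a_jm_jm_j^\intercal$, and let $Z_2=Z\otimes I_2$. Adding $\Delta$ to the Hessians has the same effect as replacing the input $g$ by $g-\Delta x$. Hence $(I+Z_2\Delta)\tilde Z=Z_2$, which gives

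$$
(I+Z_2\Delta)(I-\tilde Z\Delta)=I\quad\text{on }\mathbb D .
$$

By Sylvester's determinant identity, the $N\times N$ matrix $I+\big[K_{jl}\langle m_j,m_l\rangle\big]$ is invertible on $\mathbb D$.

For (ii), take $m_j=(\sqrt t,0)$. For (iii), take $m_j$ to be the unit vector along $(1,\sqrt t\,\Phi_{jj})$. The matrix is then $\big[U_{jl}\langle m_j,m_l\rangle\big]$, which is $U+t\Phi U\Phi$ multiplied on both sides by a positive diagonal matrix. ∎

**Lemma D.3.** *Let $H$ be an analytic $N\times N$ matrix function on $\mathbb D$ with no eigenvalue in $(-\infty,-1]$. Suppose $H(1)$ is diagonalizable, with distinct eigenvalues $t_i\ge0$ and spectral projections $\Pi_i$. Put*

$$
s_i=\sqrt{1+t_i},\qquad \chi_i=\prod_{k\ne i}\frac{|s_i-s_k|}{s_i+s_k}.
$$

*Then the spectral radius of $\Pi_iH'(1)\Pi_i$ is at most $2T(1+t_i)/\chi_i$.*

*Proof.* The function

$$
B(t)=\prod_i\frac{\sqrt{1+t}-s_i}{\sqrt{1+t}+s_i}
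$$

maps $\mathbf C\setminus(-\infty,-1]$ into the unit disk, and $B(H(1))=0$. So $\operatorname{tr}B(H(\zeta))^m$ is bounded by $N$ on $\mathbb D$ and vanishes to order at least $m$ at $1$.

Let $X$ be the derivative of $B(H(\zeta))$ at $1$. Dividing by the $m$th power of a Blaschke factor and using the maximum principle gives

$$
|\operatorname{tr}X^m|\le N\big(2\sinh(1/T)\big)^{-m}\le N(T/2)^m .
$$

Since this holds for all $m$, the spectral radius of $X$ is at most $T/2$.

By the Cauchy integral formula, $X=\sum_{i,k}B[t_i,t_k]\,\Pi_iH'(1)\Pi_k$, where $B[\cdot,\cdot]$ is the divided difference. The terms with $i\ne k$ vanish, so $X$ is block diagonal. Finally, $|B'(t_i)|=\chi_i/(4(1+t_i))$. ∎

### D.3 The bound for every $\mu$

Apply Lemma D.3 to $H=K$, which is allowed by Lemma D.2(ii). The eigenvalues at $1$ are $0$ and $\Lambda$, and both have

$$
\chi=\frac{\sqrt{1+\Lambda}-1}{\sqrt{1+\Lambda}+1}\ge3-2\sqrt2 .
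$$

By Lemma D.2(i), the compression of $\dot K$ to $e^\perp$ is symmetric, with spectral radius $L_*$. Hence $L_*\le2T/\chi$.

Next take $g=(a_j)_j$. Then $\bar x=\Lambda$ and $\bar y_j=\Lambda\mu_j-a_j$. Since $\mu_j\le a_j$,

$$
\sum_j\bar y_j^2/a_j=\Lambda^2\sum_j\mu_j^2/a_j-a\le\Lambda^2\mu-a .
$$

Lemma D.2(i) and the bound at the eigenvalue $\Lambda$ give

$$
\Lambda^2C_*=a\,e^\intercal\dot Ke+\|v(\bar y)\|^2
\le\frac{2T}\chi\big(a(1+\Lambda)+\Lambda^2\mu-a\big)=\frac{4T}{\chi}\Lambda^2\mu .
$$

By Lemma D.1, $\sigma^2\le8\mu T^2/\chi^2\le17^2\mu T^2$. This proves the lower bound in Theorem 3.2. ∎

### D.4 The sharp constant

Here all $O(\cdot)$ and $o(\cdot)$ terms refer to $\mu\to0$. They depend only on $a_1,\dots,a_N$, and not on the circuit.

Put $\Theta=C_*/\mu+L_*$, $U_1=U(1)=I+\Lambda ee^\intercal$, and $\|h\|_U^2=h^\intercal U_1h$. For $g=D_a^{1/2}h$, we have

$$
\|\bar xu\|^2=(C_*/\mu)\,\Lambda(e^\intercal h)^2,\qquad \|v(\bar y)\|^2=O(L_*\|h\|^2).
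$$

By Lemma D.2(i), there is a unit vector $b\perp e$ such that

$$
b^\intercal\dot Kb=-L_*,\qquad
\frac{e^\intercal\dot Ke}\Lambda=\frac{C_*}\mu-O\Big(\frac{L_*}\Lambda\Big),\qquad
|h'^\intercal\dot Kh|\le O(\Theta)\,\|h\|_U\|h'\|_U \tag{12}
$$

for all $h,h'$.

Let $\Phi=\operatorname{diag}(b_j/e_j)$, so that $\Phi e=b$ and $\|\Phi\|=O(1)$. By Lemma D.2(iii), the function $H=U^{-1}\Phi U\Phi$ is analytic on $\mathbb D$ and has no negative eigenvalue. Its value at $1$ is similar to the positive semidefinite matrix

$$
U_1^{-1/2}\Phi U_1\Phi U_1^{-1/2}=\Lambda bb^\intercal+U_1^{-1/2}\Phi^2U_1^{-1/2}=\Lambda bb^\intercal+O(1).
$$

So $H(1)$ has a simple eigenvalue $\nu=\Lambda+O(1)$, and its other eigenvalues are $O(1)$. The factor $\chi$ of Lemma D.3 at $\nu$ is therefore $1-o(1)$.

Choose the eigenvector $h$ for $\nu$ with $\|h\|_U=1$ and $\|h-b\|_U=O(1/\Lambda)$. Put $\tilde h=\Phi h/\sqrt\nu$. Then $\|\tilde h\|=o(1)$ and $e^\intercal\tilde h=b^\intercal h/\sqrt\nu=(1+o(1))/\sqrt\Lambda$. Hence $\|\tilde h-e/\sqrt\Lambda\|_U=o(1)$.

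The spectral projection for $\nu$ is $\Pi=hh^\intercal U_1$. Thus $\Pi H'(1)\Pi$ is $\Pi$ times the scalar

$$
h^\intercal U_1H'(1)h=\nu\big(\tilde h^\intercal\dot K\tilde h-h^\intercal\dot Kh\big)=(1+o(1))\,\nu\,\Theta ,
$$

where the last step uses (12). Lemma D.3 gives $\Theta\le(2+o(1))T$. By Lemma D.1,

$$
\Theta\ge2\sqrt{L_*C_*/\mu}\ge2\sigma/\sqrt\mu .
$$

This proves the lower bound in Theorem 3.3. ∎

## E Upper bounds in Theorems 3.2 and 3.3

### E.1 An error bound

We use the map $P$ of (5) and the weighted norm of §B. Applying (7) to differences shows that $P$ is nonexpansive.

Let $\mathcal S$ be the closed subspace of states of the form $z_{jl}=e_{jl}+\pi_j-\pi_l$ with $e_{jl}=e_{lj}$. It contains $0$ and the equilibrium (8). It is invariant under $P$, which replaces $\pi$ by $\pi-x$.

In this section, $z,s,x,y$ denote deviations from the equilibrium, so $P(0)=0$. Define

$$
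\mathcal D(\phi)=\sum_{\{j,l\}}w_{jl}\|\phi_j-\phi_l\|^2,\qquad
S=\sum_j\langle x_j,y_j\rangle,\qquad
Q=\sum_{(j,l)}w_{jl}\|e_{jl}-x_j\|^2 .
$$

By (5) and (7),

$$
\|z\|^2-\|Pz\|^2=4S,\qquad \|z-Pz\|^2=4Q,\qquad \mathcal D(x)\le2Q. \tag{13}
$$

Put $\omega=\min_ja_j/(M_j+\mu_j)$, which is at least $1/3$.

**Lemma E.1.** *Let $T,\delta>0$. Suppose $\sum_{\{j,l\}}w_{jl}=\mu T$ and, for every centered $\phi$,*

$$
\sum_ja_j\|\phi_j\|^2\le T\mathcal D(\phi),\qquad
\sum_j\Big(\mu_j+\frac{d_j}T\Big)\|\phi_j\|^2\le\delta T\mathcal D(\phi). \tag{14}
$$

*Then every $z\in\mathcal S$ satisfies $\|z\|\le\sqrt{2TS/\omega}+(1+5T\sqrt\delta)\sqrt Q$.*

*Proof.* Put $X^2=\sum_j\mu_j\|x_j\|^2$ and $Y^2=\sum_j\|y_j\|^2/a_j$. By [15, Theorem 2.1.12],

$$
(M_j+\mu_j)\langle x_j,y_j\rangle\ge\mu_jM_j\|x_j\|^2+\|y_j\|^2 .
$$

Hence $X^2+Y^2\le S/\omega$.

Take $\pi$ centered. Since $y_j=\sum_lw_{jl}(z_{jl}-x_j)$,

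$$
\mathcal D(\pi)=\sum_j\langle\pi_j,y_j\rangle-\sum_{(j,l)}w_{jl}\langle\pi_j,e_{jl}-x_j\rangle .
$$

Cauchy–Schwarz and (14) give $\sqrt{\mathcal D(\pi)}\le\sqrt T\,Y+T\sqrt{\delta Q}$.

Let $\bar x=\sum_ja_jx_j/a$. Applying (14) to $x-\bar x$ gives $\sqrt\mu\,\|\bar x\|\le X+\sqrt{2\delta TQ}$. Since $\sum_jd_j=2\mu T$,

$$
\begin{aligned}
\|e\|&\le\sqrt Q+\Big(\sum_jd_j\|x_j-\bar x\|^2\Big)^{1/2}+\sqrt{2\mu T}\,\|\bar x\|\\
&\le\sqrt{2T}\,X+\sqrt Q+(2+\sqrt2)\,T\sqrt{\delta Q}.
\end{aligned}
$$

Now use $\|z\|^2=\|e\|^2+2\mathcal D(\pi)$, the triangle inequality in $\mathbf R^2$, and $2+2\sqrt2<5$. ∎

### E.2 The sharp constant

The Gram matrices of centered maps with $\operatorname{Var}\phi=1$ form a compact convex set. Each such map has an edge with $\|\phi_j-\phi_l\|^2\ge\sigma^{-2}$. By the minimax theorem, there is a probability vector $p$ on the edges such that

$$
\operatorname{Var}\phi\le\sigma^2\sum_{\{j,l\}}p_{jl}\|\phi_j-\phi_l\|^2\quad\text{for all }\phi .
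$$

This is the dual of the SDP for $\sigma^2$. The inequality forces the support of $p$ to connect all agents.

Take $T=\sigma/\sqrt\mu$ and $w=\mu Tp$. Since $\mu_j+d_j/T\le2\mu$, condition (14) holds with $\delta=2\mu/\min_ja_j$. The number $c=1+5T\sqrt\delta$ does not depend on $\mu$. For $\theta<1$, Lemma E.1 and Cauchy–Schwarz give

$$
\|z\|^2\le\Big(\frac{2T}\omega+\frac{c^2}{1-\theta}\Big)\big(S+(1-\theta)Q\big).
$$

By (13), iteration (5) satisfies $\|z^+\|^2=\|z\|^2-4\theta\big(S+(1-\theta)Q\big)$. Since $\|x_j\|\le\|z\|/\sqrt{d_j}$, its time constant is at most

$$
\frac{T}{\theta\omega}+\frac{c^2}{2\theta(1-\theta)} .
$$

As $\mu\to0$, we have $\omega\to1$. The choices $\theta=1-(\mu/a)^{1/4}$ and $\theta=\frac12$ give the two upper bounds in Theorem 3.3. ∎

### E.3 The bound for every $\mu$

**Lemma E.2.** *For $T=2+56\tau+12\sigma/\sqrt\mu$, there are weights satisfying the hypotheses of Lemma E.1 with $\delta=1$.*

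*Proof.* Put $\varepsilon=\mu/a\le1$. We claim that every centered $\xi$ with $\mathbf E\|\xi_J\|^2=\varepsilon$ has an edge on which

$$
T^2\|\xi_j-\xi_l\|^2-\|\xi_j\|^2-\|\xi_l\|^2\ge1. \tag{15}
$$

Suppose not, and write $\rho_j=\|\xi_j\|$. On each edge, $\|\xi_j-\xi_l\|\le(1+\rho_j+\rho_l)/T$. Since $T\ge2$ and $|\rho_j-\rho_l|\le\|\xi_j-\xi_l\|$, this implies

$$
\|\xi_j-\xi_l\|\le4\big(1+\min\{\rho_j,\rho_l\}\big)/T. \tag{16}
$$

Let $\xi'$ be the projection of $\xi$ onto the ball of radius $2$. The projection multiplies the distance between $\xi_j$ and $\xi_l$ by at most $\min\{1,2/\min\{\rho_j,\rho_l\}\}$. So $\xi'$ is $12/T$-Lipschitz. The triangle inequality for standard deviations gives

$$
\sqrt\varepsilon\le\frac{12\sigma}{T\sqrt a}+\big(\mathbf E(\rho_J-2)_+^2\big)^{1/2}. \tag{17}
$$

To bound the last term, put $k=T/(2\tau)\ge2$ and $\psi_j=k\log\big(1+(\rho_j-2)_+/3\big)$. By (16), $\psi$ is $2/\tau$-Lipschitz. So (2) gives $\mathbf E\cosh(\psi_J-\psi_{J'})\le1+8\varepsilon$.

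By Markov's inequality, $\psi_{J'}=0$ with probability at least $3/4$. For $t\ge0$,

$$
\cosh(kt)-1\ge\tfrac{k^2}4(\cosh2t-1)\ge\tfrac{k^2}8(e^t-1)^2 .
$$

Therefore $\frac34\cdot\frac{k^2}{72}\,\mathbf E(\rho_J-2)_+^2\le8\varepsilon$. The last term of (17) is thus at most $56\tau\sqrt\varepsilon/T$. Now (17) gives $T\le12\sigma/\sqrt\mu+56\tau$, a contradiction.

Apply the minimax theorem to (15), over Gram matrices as in §E.2. We obtain a probability vector $p$ under which the average of the left side is at least $1$ for every such $\xi$. With $w=\mu Tp$, homogeneity gives

$$
\sum_j\Big(a_j+\frac{d_j}T\Big)\|\phi_j\|^2\le T\mathcal D(\phi)\quad\text{for all centered }\phi .
$$

This implies (14) with $\delta=1$, since $\mu_j\le a_j$. It also forces the support of $w$ to connect all agents. ∎

We now use these weights. By (13), $S\le\|z\|\sqrt Q$. Lemma E.1 gives

$$
\|z\|\le\big(6T\|z\|\sqrt Q\big)^{1/2}+6T\sqrt Q\le\tfrac12\|z\|+9T\sqrt Q .
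$$

Hence

$$
\|z\|\le9T\|z-Pz\|\qquad(z\in\mathcal S). \tag{18}
$$

Run (6) with $\beta=1/(36T)$. For $s\in\mathcal S$, let $\hat z(s)\in\mathcal S$ be the fixed point of the contraction $z\mapsto(1-\beta)Pz+\beta s$. The map $\hat z$ is nonexpansive, and $\hat z(0)=0$. By (18),

$$
\|P\hat z(s)\|\le\|\hat z(s)\|\le9T\beta\,\|s-P\hat z(s)\|\le\tfrac12\|s\| .
$$

Put $r=\|z-\hat z(s)\|$ and $q=\|s\|$. Then $\|Pz\|\le r+q/2$, so

$$
q^+\le q+\tfrac\beta6\big(r-\tfrac q2\big),\qquad
r^+\le(1-\beta)r+\|s^+-s\|\le(1-\beta)r+\tfrac\beta6\big(r+\tfrac{3q}2\big).
$$

It follows that $r^++4q^+\le(1-\beta/48)(r+4q)$. Since $\|z\|\le r+q/2$, the time constant is at most $48/\beta=1728T$. This completes the proof of Theorem 3.2. ∎

## F Proof of Theorem 4.1

### F.1 From Euclidean space to the line

By (3) and Lemma 3.1, $\sigma_1/\sqrt{2\mu}\le\tau\le T_{\rm opt}$. Part (i) therefore follows from Theorem 3.2 and the next lemma, which is a weighted form of the bound in [19].

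**Lemma F.1.** *For $N\ge3$ and arbitrary positive $a_j$, we have $\sigma\le c\,\sigma_1\sqrt{\log N/\log\log N}$, with $c$ universal.*

*Proof.* Taking coordinates shows $\sigma^2\le N\sigma_1^2$, so we may assume $N$ is large. Let $\phi$ be a centered maximizer for $\sigma^2$. Let $\mathcal X$ be the set of unit vectors $\hat\phi_j=\phi_j/\|\phi_j\|$ with $\phi_j\ne0$. Define a probability measure $p$ on $\mathcal X$ by placing mass $a_j\|\phi_j\|^2/\sigma^2$ at $\hat\phi_j$. Write $B(x,r)$ for closed balls.

*Step 1: a scale with slow growth.* Put $\eta=10^{-6}$, $m=\lceil(\log\log N)/12\rceil$, and $r_i=14^{-i}/20$. Since $7r_{i+1}=r_i/2$, telescoping gives

$$
\sum_{i=0}^{m-1}\log\frac{p(B(x,7r_i))}{p(B(x,r_i/2))}\le\log\frac1{p(x)} .
$$

The mean of the right side is at most $\log N$. Put $E=(\log N)/(\eta m)$. By Markov's inequality, there is a scale $r=r_i$ with $i<m$ for which the set

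$$
\mathcal X_0=\{x\in\mathcal X\mid p(B(x,7r))\le e^E\,p(B(x,r/2))\}
$$

has measure at least $1-\eta$. Also $1/r\le20(\log N)^{1/4}$.

Let $\mathcal N$ be a maximal subset of $\mathcal X_0$ with pairwise distances greater than $r$. For $x\in\mathcal X_0$, put $\mathcal N_x=\mathcal N\cap B(x,3r)$. The balls $B(u,r/2)$ with $u\in\mathcal N_x$ are disjoint, and $B(u,r/2)\subseteq B(x,4r)\subseteq B(u,7r)$. Hence $|\mathcal N_x|\le e^E$.

*Step 2: a random Lipschitz function.* Let $g$ be a standard Gaussian vector, and put $\lambda^2=72(2E+\log(1/\eta))$. For $x\in\mathcal X_0$, define

$$
F_g(x)=\max_{u\in\mathcal N_x}\big(\langle g,u\rangle-\lambda\|x-u\|\big),\qquad
h_g^0(x)=\tfrac12\big(F_g(x)-F_{-g}(x)\big).
$$

Call $x$ *good* if $x\in\mathcal X_0$ and $\langle g,u-u'\rangle\le\lambda r$ for all $u,u'\in\mathcal N_x$. A given point of $\mathcal X_0$ fails to be good with probability at most $e^{2E-\lambda^2/72}=\eta$.

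At a good point $x$, the maximizers for $g$ and $-g$ lie within $2r$ of $x$, by comparison with a net point within distance $r$. They therefore belong to $\mathcal N_{x'}$ whenever $\|x-x'\|\le r$. So $|h_g^0(x)-h_g^0(x')|\le\lambda\|x-x'\|$ for good points at distance at most $r$.

Clip $h_g^0$ to $[-3,3]$. On the good points, the result has Euclidean Lipschitz constant at most

$$
\lambda'=\max\{\lambda,6/r\}=O\big(\sqrt{\log N/\log\log N}\big).
$$

By McShane's theorem, it extends to $h_g\colon\mathcal X\to[-3,3]$ with the same constant. Take $h_g=0$ if no point is good.

*Step 3: comparison with a linear function.* For fixed $x\in\mathcal X_0$, the map $g\mapsto h_g^0(x)-\langle g,x\rangle$ is odd and $3r$-Lipschitz. By the Gaussian Poincaré inequality, its $L^2$ norm is at most $3r$. Clipping adds an error of at most $(|\langle g,x\rangle|-3)_+\le\langle g,x\rangle^2/12$.

For $x\sim p$, the event that $x$ is not good has probability at most $2\eta$. Using Hölder's inequality on that event,

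$$
\big(\mathbf E_{x,g}|h_g(x)-\langle g,x\rangle|^2\big)^{1/2}
\le\frac3{20}+\frac{\sqrt3}{12}+(3+3^{1/4})(2\eta)^{1/4}<\frac12 .
$$

Set $\psi_j=\|\phi_j\|\,h_g(\hat\phi_j)$, with $\psi_j=0$ if $\phi_j=0$. Since $\min\{\|\phi_j\|,\|\phi_l\|\}\,\|\hat\phi_j-\hat\phi_l\|\le\|\phi_j-\phi_l\|$, the map $\psi$ is $(3+\lambda')$-Lipschitz. Moreover,

$$
\mathbf E\sum_ja_j\big(\psi_j-\langle g,\phi_j\rangle\big)^2\le\sigma^2/4,\qquad
\mathbf E\operatorname{Var}\langle g,\phi\rangle=\sigma^2 .
$$

Hence $\mathbf E\operatorname{Var}\psi\ge\sigma^2/4$, and $\sigma\le2(3+\lambda')\sigma_1$. ∎

### F.2 A graph on which every passive circuit is slow

Let $q=4n$. The vertex set is $(\mathbf Z/q\mathbf Z)^n$. Two distinct vertices are adjacent if their difference has a representative in $\mathbf Z^n$ of Euclidean length at most $2q$. Then $N=(4n)^n$, so $n$ has order $\log N/\log\log N$.

**Passive circuits.** The map

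$$
\phi(u)=\frac1{4\pi}\big(e^{2\pi iu_1/q},\dots,e^{2\pi iu_n/q}\big)
$$

is centered and 1-Lipschitz. Thus $\sigma^2\ge an/(16\pi^2)$. Since $a/\mu=\kappa-1$, Theorem 3.2 gives

$$
T_{\rm circ}\ge\frac{\sqrt{(\kappa-1)n}}{68\pi}.
$$

**A faster algorithm.** We use the following result [17, Theorem 3]. Let $W$ be symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$, and supported on the edges and the diagonal. Let $\gamma$ be the ratio of its smallest positive eigenvalue to its largest. Then Nesterov's method on the dual of (1) has time constant $O(\sqrt{\kappa/\gamma})$. It uses one evaluation of each $\nabla f_j^*$ and one multiplication by $W$ per round. No sign condition is placed on the entries of $W$.

It remains to construct $W$ with $\gamma\ge7/8$. With $\operatorname{sinc}t=(\sin t)/t$, define

$$
F(\xi)=\operatorname{sinc}^2(\pi q\|\xi\|)\,\operatorname{sinc}^{2n}(\pi q\|\xi\|/n),\qquad\xi\in\mathbf R^n .
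$$

This function is nonnegative and integrable, and it is an entire function of $\sum_k\xi_k^2$. For complex $\xi$, we have $\big|\operatorname{Im}(\sum_k\xi_k^2)^{1/2}\big|\le\|\operatorname{Im}\xi\|$. Together with $|\operatorname{sinc}t|\le e^{|\operatorname{Im}t|}$, this gives $|F(\xi)|\le e^{4\pi q\|\operatorname{Im}\xi\|}$. By the Paley–Wiener theorem,

$$
\int F(\xi)e^{-2\pi i\langle u,\xi\rangle}\,d\xi=0\qquad\text{for }\|u\|>2q .
$$

The periodization $\tilde F(\xi)=\sum_{m\in\mathbf Z^n}F(\xi+m)$ is therefore a real, even trigonometric polynomial whose frequencies have length at most $2q$.

Suppose $\|\xi\|_\infty\le\frac12$. If $\|m\|_\infty=r\ge1$, then $\|\xi+m\|\ge r/2$, so $F(\xi+m)\le(2\pi r)^{-2n}$. There are at most $(3r)^n$ such $m$. Hence

$$
0\le\tilde F(\xi)-F(\xi)\le\Big(\frac3{4\pi^2}\Big)^n\sum_{r\ge1}r^{-n}<0.01 .
$$

If also $\xi\in q^{-1}\mathbf Z^n\setminus\{0\}$, then $F(\xi)\le\pi^{-2}$, and so $0\le\tilde F(\xi)\le1/8$. On the other hand, $\tilde F(0)\ge1$.

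Let $W$ be the convolution operator with eigenvalue $1-\tilde F(\xi)/\tilde F(0)$ on the character $u\mapsto e^{2\pi i\langle u,\xi\rangle}$. It is real, symmetric, and supported on the edges and the diagonal. It annihilates constants, and all its other eigenvalues lie in $[7/8,1]$. Thus $T_{\rm opt}=O(\sqrt\kappa)$, which proves part (ii). ∎
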